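# The Price of Unconditional Privacy for Belief Propagation and Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much traffic each link must carry if belief propagation, Gibbs sampling, or any other local algorithm is run on a publicly known network with perfect privacy against $t$ semi-honest vertices. Overhead is measured against the work of the busiest vertex, assumed at least logarithmic in the network size. For fixed $t$, on every $(t+1)$-connected network of bounded degree with more than $2t$ vertices, the worst-case overhead lies between $\Omega(\sigma)$ and $O(\sigma^{t^2})$, where $\sigma$ is the length of the longest "tube" of width $t$ in the network. It is therefore $\Theta(\sigma)$ when $t=1$, and constant when the network is $(2t+1)$-connected. For arbitrary degrees, connectivity $2t+1$ gives amortized overhead polynomial in $t$, while connectivity $2t$ can force overhead linear in the network size.

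## 1 Introduction

Suppose that sensors in a large network want to estimate their own states by belief propagation, and that the records of any $t$ of them should reveal nothing beyond their own readings and estimates. Kearns, Tan and Wortman [17] gave private versions of belief propagation and Gibbs sampling that keep the local character of these algorithms. Their protocols rest on cryptographic assumptions, and their theorems concern one curious vertex.¹ They also pass secrets between vertices two hops apart. On the physical network, such a secret may have to be relayed by the very vertex from which it must be hidden.

In this paper we study what the same goal costs with no cryptographic assumptions, using only the links of the network. Feasibility is classical: given an honest majority, every computation can be made private exactly when the network is $(t+1)$-connected [1, 7]. But the classical solution sends each secret along its own detours, and the detours pile up. The appeal of message passing is that the burden on a link does not grow with the network. We determine, for bounded degree, when privacy preserves this property.

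Let $n$ be the number of vertices, and let the *load* $w$ of an algorithm be the number of Boolean operations performed by its busiest vertex. Informally, a *$t$-tube* is a stretch of the network that repeatedly narrows to at most $t$ vertices. Let $\sigma$ be the length of the longest one. We prove three results.

- For fixed $t$ and bounded degree, on every $(t+1)$-connected network with $n>2t$, any algorithm can be made perfectly private with $O(\sigma^{t^2}(w+\log n))$ bits per link (Theorem 2).
- For all $t$ and all degrees, on every $(2t+1)$-connected network, $\mathrm{poly}(t)\,(w+n\log^2 n)$ bits per link suffice (Theorem 3).
- For fixed $t$ and bounded degree, every $(t+1)$-connected network has instances of belief propagation and of Gibbs sampling that require $\Omega(\sigma w)$ bits on some link. This holds even if a small constant statistical error is allowed (Theorem 4).

Thus, for fixed $t$ and bounded degree, long tubes are the only obstacle to constant overhead. In particular, privacy against one vertex costs a constant factor on every 3-connected network of bounded degree, and a factor $\Theta(n)$ on a cycle.

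The closest earlier work is the compiler of Parter and Yogev [20], which also assumes a known topology. It protects against one vertex on 2-connected networks. For diameter $D$ and maximum degree $\Delta$, it uses detours of congestion $\tilde O(D)$ and multiplies the number of rounds by $\tilde O(D\,\mathrm{poly}(\Delta))$. They later replaced $D$ by the length of the longest necessary detour [21]. Parter [19] treats coalitions, with an overhead governed by a shortcut parameter that is at least $D$; see [8] for a recent account of this line of work. The cycle is noted as a barrier in [20], since information must travel around it. That observation bounds delay, but leaves open whether one transmission around the cycle can serve all vertices at once. Theorem 4 shows that it cannot. For the specific task of distributing secret shares, Shah, Rashmi and Ramchandran [22] obtain linear total communication on networks that admit a special vertex ordering. We know of no earlier general compiler with overhead independent of $n$ on all bounded-degree 3-connected networks, and of no earlier amortized lower bound of this kind.

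Our protocols replace individual detours by a few network-wide keys, each hidden from a large set of vertices. The main work is to show that such sets exist when there are no long tubes. Our lower bound treats the views of the parties as a graphical model. Privacy forces this model to violate the Markov property at narrow places along a tube, and we show that the violations add up to at most the traffic at one end.

All results concern semi-honest parties and a public topology, and the protocols are designed with knowledge of the whole network. We bound traffic rather than rounds. Key distribution is global and may be slow, although it does not depend on the inputs. After it, every message travels $O(t)$ hops.

## 2 Background and Tools

### 2.1 Local Algorithms and Private Protocols

The network is a simple graph $G=(V,E)$ with $n$ vertices. Connectivity means vertex connectivity, $t\ge1$, and logarithms are base 2.

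A *local algorithm* is a Boolean circuit of fan-in and fan-out at most two in which each gate is owned by a vertex. Every wire joins gates whose owners are equal or adjacent. A source gate is an input bit of its owner or a fair coin, and designated gates are outputs to their owners. The *load* $w$ is the largest number of gates owned by one vertex. For example, $T$ iterations of finite-precision belief propagation or Gibbs sampling, for a Markov network on any subgraph of $G$, have load $O(T)$ when degree, alphabet and precision are bounded.

A *protocol* proceeds in synchronous rounds over private channels on the edges of $G$. The number of bits sent each way on each edge in each round is fixed in advance. The *traffic* is the largest total number of bits carried by an edge. For $C\subseteq V$, $\mathrm{view}(C)$ consists of the inputs, coins and received bits of the vertices of $C$. A *coalition* is a set of at most $t$ vertices. There are at most $(n+1)^t$ coalitions.

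**Definition 1** *A protocol for an algorithm $\mathcal A$ is $(t,\varepsilon)$-private if every coalition $C$ has a randomized simulator $\mathrm{Sim}$ with the following property. On every input $x$, the joint law of $\mathrm{view}(C)$ and all the outputs is within total variation distance $\varepsilon$ of the law of $(\mathrm{Sim}(x_C,y_C),y)$, where $y$ is drawn from $\mathcal A(x)$. It is* perfectly $t$-private *if $\varepsilon=0$.*

The definition includes correctness. The simulator is not given the coins of $\mathcal A$.

**Theorem 1** *([1]; composition [3]) Any $k\ge 2t+1$ parties with pairwise private channels can evaluate a randomized Boolean circuit of size $s$, with separate outputs, perfectly $t$-privately using $s\cdot\mathrm{poly}(k)$ bits. Replacing ideal evaluations inside a perfectly $t$-private protocol by such protocols preserves perfect $t$-privacy.*

### 2.2 Tubes and Cuts

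**Definition 2** *A* $t$-tube of length $m$ *is a sequence $X_0,B_1,X_1,\dots,B_m,X_m$ of disjoint nonempty vertex sets such that every $|X_i|\le t$, and each vertex in a set other than $X_0$ and $X_m$ has all its neighbors in its own set and the two adjacent sets of the sequence. We write $\sigma=\sigma_t(G)$ for the greatest length $m\ge1$ of a $t$-tube, and put $\sigma=1$ if there is none.*

A cycle has $\sigma_1=\Theta(n)$. A $(2t+1)$-connected graph has $\sigma_t=1$, since in a longer tube $X_0\cup X_1$ would separate $B_1$ from $B_2$.

A *cut* is an inclusion-minimal vertex set $X$ such that $G-X$ is disconnected. By minimality, every vertex of $X$ has a neighbor in every component of $G-X$. For $W\subseteq V$, let $d(W)$ be the number of edges with exactly one end in $W$.

### 2.3 Tools from Combinatorics and Information Theory

We use the following published results.

- **Sunflowers** [10]. Among more than $s!\,(q-1)^s$ distinct sets of size $s$, there are $q$ whose pairwise intersections all equal one set, the *core*. Their parts outside the core are the *petals*.
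- **Important cuts** [6, Chapter 8]. Let $y\neq z$ be vertices of a graph. Among the connected sets $A$ with $y\in A$, $z\notin A$ and $d(A)\le k$, at most $4^k$ are inclusion-maximal.
- **Tree packing** [18]. A $2r$-edge-connected multigraph has $r$ edge-disjoint spanning trees.
- **Reduction** [13, 4]. Suppose some vertices of a graph are called terminals, and any two terminals are joined by $k$ paths sharing no edge and no nonterminal. For any edge between nonterminals, either deleting it or contracting it preserves this property.
- **Orientation** [12]. Suppose a hypergraph satisfies $\sum_e (j_e-1)\ge k(|\mathcal P|-1)$ for every partition $\mathcal P$ of its vertices, where $j_e$ is the number of parts met by $e$. Then one can choose a root, and a *sender* in each hyperedge, so that every other vertex is reached from the root by $k$ hyperedge-disjoint paths that enter each hyperedge at its sender.
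- **Linear multicast** [14]. In an acyclic network of unit-capacity arcs, suppose the source has a flow of value $h$ to each sink. Over any finite field larger than the number of sinks, a linear code delivers the same $h$ symbols to all sinks.
- **Continuity** [23]. If two laws of $(\alpha,Z)$, with $\alpha\in\{0,1\}^M$, are within total variation distance $\varepsilon\le1/2$, their values of $H(\alpha\mid Z)$ differ by at most $2\varepsilon M+2h_2(\varepsilon)$. Here $h_2$ is the binary entropy.

## 3 Privacy from Shared Keys

In this section we reduce private computation to the distribution of keys. Throughout, $G$ is connected and $n\ge2t+1$.

### 3.1 Committees

Suppose for the moment that every pair of vertices has a private channel. Give each vertex $v$ a *committee*, a connected set of $2t+1$ vertices containing $v$. The value of each gate will be held as random XOR shares by the committee of its owner.

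Process the gates in topological order. For a gate $g$, let $\Gamma_g$ be the union of the committees of the owners of $g$ and its predecessors. This set is connected and has between $2t+1$ and $6t+3$ members. They use Theorem 1 to compute the value of $g$ from the predecessors' shares, or from the owner's input, or as a hidden coin. The outputs are fresh shares of this value, together with the value itself for the owner if $g$ is an output gate.

With ideal evaluations, a coalition sees its own inputs and outputs and at most $t$ of the $2t+1$ shares of each gate. These shares are uniform and independent of all gate values. By Theorem 1, this *committee protocol* is perfectly $t$-private. It uses $\mathrm{poly}(t)$ bits per gate.

Now assign each message for $g$ a route inside $\Gamma_g$. Let $\ell$ bound both the number of bits relayed by any vertex and the number carried by any edge. We need two cases.

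- If $t$ and the maximum degree are fixed, each vertex lies in $O(w)$ of the sets $\Gamma_g$. Hence $\ell=O(w)$.
- If all degrees are at least $2t$, let each committee consist of its vertex and $2t$ neighbors. Route messages through the owners of $g$ and its predecessors. Every relay is such an owner, and every edge used touches one. A vertex plays this role for at most $3w$ gates, so $\ell=\mathrm{poly}(t)\,w$, whatever the maximum degree.

### 3.2 Pads

It remains to hide messages from their relays. A coalition relays at most $t\ell$ bits, so the pads need only limited independence, and the whole network can draw them from the same short keys. A common secret seed has been used in this way against eavesdroppers on edges (see [11]). Giving keys to random subsets of the parties is a technique from key predistribution [9].

For $R\subseteq V$, an *$R$-key* of length $\lambda$ is a uniform $\lambda$-bit string produced by a protocol without inputs. It must be known to every vertex outside $R$, and independent of the view of every coalition contained in $R$. A distribution over sets $R$ is *$p$-covering* if
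$$\mathbf P[\,C\subseteq R\text{ and }a,b\notin R\,]\ge p$$
for every coalition $C$ and all $a,b\notin C$.

**Lemma 1** *Suppose there is a $p$-covering distribution such that every $R$ in its support has $R$-keys of every length $\lambda$ with traffic at most $\kappa\lambda+\kappa'$, where $\kappa\ge1$. Then the committee protocol has a perfectly $t$-private implementation on $G$ with traffic*
$$O\!\left(\frac tp\,\big(\kappa\ell+(\kappa+\kappa')\log n\big)\right).$$

*Proof.* By a Chernoff bound and a union bound, there are sets $R_1,\dots,R_m$ in the support, with $m=O(tp^{-1}\log n)$, such that every triple $(C,a,b)$ as above satisfies $C\subseteq R_j$ and $a,b\notin R_j$ for at least $pm/2$ indices $j$. Put
$$s=t\ell+\lceil t\log(n+1)\rceil+1,\qquad \lambda=\lceil 2s/(pm)\rceil .$$
Generate an $R_j$-key $K_j$ of length $\lambda$ for each $j$, in independent runs.

Each bit that $a$ sends to $b$ in the committee protocol is XORed with a pad and sent along its route. The pad is the parity of a fixed public subset of the bits of those $K_j$ with $a,b\notin R_j$. Both ends can compute it. The total traffic is at most $\ell+m(\kappa\lambda+\kappa')$, which is within the stated bound.

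To find suitable subsets, choose them uniformly and independently. Fix a coalition $C$. Call $K_j$ *hidden* if $C\subseteq R_j$. Call a transmitted bit *exposed* if both its ends are outside $C$ and its route meets $C$. There are at most $t\ell$ exposed bits.

Restricted to the hidden key bits, the coefficient vector of each exposed pad is uniform in a binary space of dimension at least $s$. So the $i$th such vector lies in the span of the earlier ones with probability at most $2^{i-1-s}$. The vectors are therefore dependent with probability less than $2^{t\ell-s}\le (n+1)^{-t}/2$. Hence some choice of subsets makes them independent for every coalition. Fix this choice.

The pad of a bit with an end in $C$ uses no hidden key. The view of $C$ is therefore a function of three things:

1. its view in the committee protocol;
2. its views in the key runs, together with all keys that are not hidden;
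3. the padded exposed bits.

Item 2 is independent of the execution of the committee protocol, and its law does not depend on the inputs. Given that execution and item 2, the hidden keys are uniform. By linear independence, so is item 3. The simulator thus runs the committee simulator, samples item 2 afresh, and uses uniform bits for item 3. ∎

## 4 Networks of Bounded Degree

In this section $G$ is $(t+1)$-connected, with $n\ge 2t+1$ and maximum degree at most $\Delta$. Implied constants depend only on $t$, $\Delta$ and the parameters that a lemma declares fixed.

We look for large sets $R$ that contain no small cut. A random set will generally not do, because $G$ may have small cuts everywhere. We show that when $\sigma$ is small, each vertex can prevent all the cuts assigned to it by watching a short list of other vertices.

### 4.1 The Structure of Small Cuts

Call $y\in W$ *exceptional for $W$* if it lies in a cut $X$ with $|X\cap W|\le t$.

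**Lemma 2** *Fix $J$. If $d(W)\le J$, then $O(\sigma^t)$ vertices are exceptional for $W$.*

*Proof.* It suffices to bound the number of distinct nonempty sets $X\cap W$ of size at most $t$, which we call traces. For each trace choose a cut $X$ that produces it. Define $\phi:V\to\{0,1,2\}$ to be $1$ on $X$, $0$ on one component of $G-X$, and $2$ elsewhere.

Let $D$ be the set of vertices of $W$ with a neighbor outside $W$, so $|D|\le J$. Suppose that for some $q\ge2$ there are more than $3^J\,t\cdot t!\,(q-1)^t$ traces. Then $q$ of them have the same size, form a sunflower, and have labelings $\phi_1,\dots,\phi_q$ that agree on $D$. Let $Q$ be the core and $P_1,\dots,P_q$ the petals. The petals are nonempty, and they avoid $D$ because the labelings agree there. We show that $q=O(\sigma)$.

For $u\in W\setminus Q$ put
$$f(u)=\sum_{j=1}^q\phi_j(u).$$
Then $f(u)$ is odd exactly when $u$ is in a petal, and $f$ is $0$ or $2q$ on $D\setminus Q$. Along an edge inside $W\setminus Q$, the label $\phi_j$ changes only if one end is in $P_j$, and then it changes by one. So $f$ changes by at most the number of ends at which it is odd. Consequently,

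$(\ast)$ *no odd integer lies strictly between the values of $f$ at the ends of an edge inside $W\setminus Q$.*

Take $v\in P_1$. It has neighbors $a,b$ with $\phi_1(a)=0$ and $\phi_1(b)=2$. Both are in $W$, since $v\notin D$. The component of $a$ in $G[W\setminus(Q\cup P_1)]$ meets $D$, as otherwise the at most $t$ vertices of $Q\cup P_1$ would separate $a$ from $b$ in $G$. So this component has a vertex with $f=0$. Likewise the component of $b$ has a vertex with $f=2q$. These two vertices are connected through $v$ inside $W\setminus Q$, so by $(\ast)$ all $q$ odd level sets of $f$ are nonempty.

Call an odd level set *thin* if it has at most $t$ vertices, and let $h$ be the number of thin levels. The odd levels have total size at most $tq$. Thus $h+(t+1)(q-h)\le tq$, which gives $h\ge q/t$.

Discard the at most $t\Delta$ values that $f$ takes on neighbors of $Q$. The remaining integers in $[1,2q-1]$ form at most $t\Delta+1$ intervals. One of them contains
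$$h'\ge \frac{q/t-t\Delta}{t\Delta+1}$$
thin levels. A vertex with value in this interval has all its neighbors in $W\setminus Q$.

Let $X_0,X_1,\dots$ be the first, third, fifth, and so on, of these thin levels. Let $B_i$ consist of the vertices with values strictly between those of $X_{i-1}$ and $X_i$. Each $B_i$ contains a nonempty odd level, so by $(\ast)$ the sequence is a $t$-tube. Therefore $h'\le2\sigma+2$, and $q=O(\sigma)$. ∎

The next lemma combines sampling with Marx's "anti-isolation" argument for important cuts.

**Lemma 3** *Fix $K$. Let $y\in V$, $Y\subseteq V$ and $q\ge1$. Let $\mathcal F$ be the family of connected sets $A\ni y$ with $d(A)\le K$ and $|A\cap Y|\le q$. The union of $\mathcal F$ contains $O(q)$ vertices of $Y$.*

*Proof.* Put each vertex of $Y\setminus\{y\}$ into $Z$ independently with probability $1/(2q)$. Call $z$ *isolated* if $A\cap Z=\{z\}$ for some $A\in\mathcal F$. Each vertex of $Y\setminus\{y\}$ in the union is isolated with probability at least $1/(4q)$.

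Add a new vertex $z^*$ adjacent to all of $Z$. In the new graph, a set that isolates a vertex has at most $K+1$ leaving edges. It thus lies in one of at most $4^{K+1}$ maximal connected sets that contain $y$, omit $z^*$, and have at most $K+1$ leaving edges. Each of these contains at most $K+1$ vertices of $Z$. So at most $(K+1)4^{K+1}$ vertices are isolated, whatever $Z$ is. Taking expectations proves the lemma. ∎

We now construct the lists. Passing to a minimal set with small boundary is a device from algorithms for cut problems [15].

**Lemma 4** *Fix $k$. There are an ordering of $V$ and sets $S_y$ of size $O(\sigma^t)$ such that every cut $X$ with $|X|\le k$ has at least $t+1$ vertices in $S_y$, where $y$ is the first vertex of $X$.*

*Proof.* Put $K=k\Delta$, and let $N=O(\sigma^t)$ be the bound of Lemma 2 for $J=2K$. Let $Y$ be the set of vertices not yet ordered. We must choose the next vertex $y\in Y$, and handle the cuts $X$ with $y\in X\subseteq Y$ and $|X|\le k$.

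If $|Y|\le N$, take any $y$ and let $S_y=Y$. This works because every cut has at least $t+1$ vertices.

Otherwise, let $W$ be inclusion-minimal subject to $d(W)\le2K$ and $|W\cap Y|>N$. Such a set exists, since $V$ satisfies both conditions. Choose $y\in W\cap Y$ that is not exceptional for $W$. Let $S_y$ be the union of $X\cap W$ over the cuts to be handled. By the choice of $y$, each of these cuts has at least $t+1$ vertices in $S_y$.

To bound $|S_y|$, take one such cut $X$ and two components of $G-X$. At most $2K$ edges leave $W$, so one of the two components, say $A$, contains the inner end of at most $K$ of them. Every other edge leaving $A\cap W$ ends in $X$. Hence $d(A\cap W)\le2K$. Since $A\cap W$ omits $y$, the minimality of $W$ gives $|A\cap W\cap Y|\le N$.

The set $A\cup X$ is connected and contains $y$. It has at most $K$ leaving edges and at most $N+k$ vertices of $W\cap Y$. Lemma 3, applied to $W\cap Y$, now gives $|S_y|=O(N+k)=O(\sigma^t)$. ∎

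### 4.2 Key Distribution and the Private Protocol

Put $r=t^2\Delta+1$, and apply Lemma 4 with $k=2rt$. Enlarge each $S_y$ to include all vertices within distance $t$ of $y$. Let $s=\max_y|S_y|=O(\sigma^t)$ and $\delta=1/(2ts+4)$. Put each vertex into $R_0$ independently with probability $\delta$, and define
$$R=\{\,y\in R_0:\ |R_0\cap S_y|\le t\,\}.$$

**Lemma 5** *This distribution is $(\delta^t/2)$-covering. Every $R$ in its support has $R$-keys of length $\lambda$ with traffic at most $r\lambda$.*

*Proof.* Fix a coalition $C$ and $a,b\notin C$. With probability at least $\delta^t(1-\delta)^{ts+2}\ge\delta^t/2$, the set $R_0$ contains $C$ and no other vertex of $\{a,b\}\cup\bigcup_{y\in C}S_y$. In that event $C\subseteq R$ and $a,b\notin R$.

Now fix $R$. It contains no cut of size at most $k$, since the first vertex of such a cut would violate the definition of $R$. Every component of $G[R]$ has at most $t$ vertices, since a connected set of $t+1$ vertices lies in $S_y$ for each of its members $y$. In particular $R\ne V$.

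Call the components of $G[R]$ *cells* and those of $G-R$ *terminals*. Form a multigraph $H$ on the terminals by adding, for each cell, a path through the terminals adjacent to it. Each cell contributes at most $t\Delta$ edges.

Suppose some bipartition of the terminals were crossed by fewer than $2r$ edges of $H$. Then fewer than $2r$ cells would touch both sides. Their union would disconnect $G$ and have at most $k$ vertices, so $R$ would contain a cut of size at most $k$. Hence $H$ is $2r$-edge-connected or has a single vertex. In either case it has $r$ edge-disjoint spanning trees.

For each tree, the terminals and the cells that contribute an edge to it induce a connected subgraph of $G$. A fixed vertex outside $R$ draws $r$ independent uniform $\lambda$-bit strings, and broadcasts one along a spanning tree of each subgraph. The key is their XOR. A coalition inside $R$ meets at most $t$ cells, which contribute at most $t^2\Delta<r$ edges. It therefore misses one of the subgraphs, and its view is independent of the key. ∎

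We write **TreeKeys** for the protocol of Lemma 1 with these keys. Substituting $p=\Omega(\sigma^{-t^2})$, $\kappa=r$, $\kappa'=0$ and $\ell=O(w)$ gives our first main result.

**Theorem 2** *Fix $t$ and $\Delta$. Let $G$ be $(t+1)$-connected, with $n\ge2t+1$ vertices and maximum degree at most $\Delta$. For every local algorithm of load $w$,* **TreeKeys** *is perfectly $t$-private and has traffic $O(\sigma_t(G)^{t^2}(w+\log n))$. In particular, if $G$ is $(2t+1)$-connected, the traffic is $O(w+\log n)$.*

## 5 Networks of Arbitrary Degree

The constants in Theorem 2 grow rapidly with $t$ and $\Delta$. On $(2t+1)$-connected networks, coding makes them polynomial in $t$ and independent of $\Delta$, at the cost of a larger additive term. The last step of the following proof is the usual one in secure network coding [2].

**Lemma 6** *If $G$ is $(2t+1)$-connected, every $R\subseteq V$ has $R$-keys of length $\lambda$ with traffic $O(t\lambda+t^3n\log n)$.²*

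*Proof.* Put $k=2t+1$, and again call the components of $G-R$ terminals. If there is only one, broadcast the key inside it.

Otherwise, contract each terminal to a vertex. No two terminals are adjacent. By Menger's theorem, any two are joined by $k$ paths sharing no nonterminal, and hence no edge. Apply the reduction theorem until no edge joins two nonterminals. The remaining nonterminals correspond to disjoint connected subsets of $R$, which we call cells. Regard each cell as a hyperedge on its adjacent terminals. Every bipartition of the terminals is crossed by at least $k$ hyperedges.

Take two copies of every hyperedge. If $\mathcal P$ has at least two parts, each part meets at least $2k$ hyperedges with $j_e\ge2$. Therefore
$$\sum_e(j_e-1)\ \ge\ \frac12\sum_{e:\,j_e\ge2}j_e\ \ge\ k|\mathcal P| .$$
The orientation theorem supplies a root, senders, and $k$ hyperedge-disjoint paths from the root to each other terminal. We may assume each path has fewer than $n$ hyperedges.

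Let $\mathbb F$ be the field of size $2^b$, where $(n+1)^t<2^b\le2(n+1)^t$. Put $\lambda_0=\lceil\lambda/b\rceil$ and $L=\lambda_0+2tn$. The root draws a uniform $x\in\mathbb F^{kL}$. In each of $L+n$ steps, the sender of each hyperedge passes the value of one linear form in $x$ through the cell to the other terminals of that hyperedge.

Expand this process in time, letting terminals remember what they receive. The resulting network is acyclic. Starting each of the $k$ paths at each of the first $L$ steps gives a flow of value $kL$ to the final copy of any terminal. By the multicast theorem, the forms can be chosen so that every terminal recovers $x$.

We implement this on $G$ as follows. Each hyperedge uses a tree through its cell, so an edge touching a cell carries at most $2(L+n)$ symbols. A terminal broadcasts a received value along its own spanning tree only if the form is linearly independent of those it already knows. The root broadcasts $x$ internally. An edge inside a terminal thus carries at most $kL$ symbols. The traffic is $O(tLb)=O(t\lambda+t^3n\log n)$.

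A coalition inside $R$ meets at most $t$ cells, so it sees at most $2t(L+n)=kL-\lambda_0$ forms. Choose $\lambda_0$ further forms in turn, so that for every such coalition, each lies outside the span of the forms it sees and the forms already chosen. This is possible because fewer than $|\mathbb F|$ proper subspaces cannot cover the space. The values of the chosen forms are uniform and independent of each such coalition's view. Their first $\lambda$ bits are the key. ∎

Leave each vertex out of $R$ independently with probability $1/(t+1)$. This distribution is $p$-covering with $p=1/(e(t+1)^2)$. All degrees are at least $2t+1$, so Section 3.1 gives $\ell=\mathrm{poly}(t)\,w$. We write **CodedKeys** for the protocol obtained from Lemmas 1 and 6.

**Theorem 3** *For every $t$, every $(2t+1)$-connected network, and every local algorithm of load $w$,* **CodedKeys** *is perfectly $t$-private and has traffic $t^{O(1)}(w+n\log^2n)$, up to an absolute constant factor.*

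## 6 Lower Bounds for Belief Propagation and Gibbs Sampling

### 6.1 The Views as a Graphical Model

The following inequality holds for every protocol, private or not. Its proof uses the rectangle property of communication protocols (see [16]) and a decomposition of relative entropy like that of Chow and Liu [5].

**Lemma 7** *Let the vertices have independent inputs, and let the edges of $F\subseteq E$ carry $c$ bits in total. Let $U_1\supseteq\dots\supseteq U_m\supseteq U_{m+1}=\emptyset$ be vertex sets. Let $C_i\subseteq V\setminus U_i$ contain every vertex outside $U_i$ that has a neighbor in $U_i$ in $G-F$. Then*
$$\sum_{i=1}^m I\big(\mathrm{view}(U_i\setminus U_{i+1})\,;\,\mathrm{view}(V\setminus U_i)\ \big|\ \mathrm{view}(C_i)\big)\ \le\ c. \tag{1}$$

*Proof.* Let $P$ be the joint law of all views. Let $Q$ be their law when each bit delivered over $F$ is replaced by a fresh uniform bit. Given the inputs and coins, the fresh bits equal those of the true execution with probability $2^{-c}$, and then the two executions coincide. So $P\le2^cQ$ pointwise, and $D(P\|Q)\le c$.

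Under $Q$, regard each fresh bit as a coin of its recipient. The vertices then have independent inputs and coins, and communicate only over $G-F$. Put $L_i=V\setminus(U_i\cup C_i)$, and fix a possible value of $\mathrm{view}(C_i)$. It records, or determines, all messages into and out of $C_i$. By induction on rounds, this value occurs exactly when three conditions hold:

- $C_i$ has the recorded inputs and coins;
- $U_i$, when fed the recorded messages from $C_i$, returns the recorded replies;
- the same holds for $L_i$.

These conditions concern independent variables. So under $Q$, the views of $U_i$ and $L_i$ are independent given $\mathrm{view}(C_i)$.

Write $Z_i=\mathrm{view}(U_i\setminus U_{i+1})$. Apply the chain rule to $D(P\|Q)$, revealing first $\mathrm{view}(V\setminus U_1)$ and then $Z_1,\dots,Z_m$. By the independence just shown, the term for $Z_i$ is
$$\mathbf E_P\log\frac{P(Z_i\mid \mathrm{view}(V\setminus U_i))}{P(Z_i\mid \mathrm{view}(C_i))}\;+\;\mathbf E_P\log\frac{P(Z_i\mid \mathrm{view}(C_i))}{Q(Z_i\mid \mathrm{view}(C_i))}.$$
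The first expectation is the $i$th summand of (1). The second is nonnegative, as is the initial term of the chain rule. ∎

### 6.2 The Hard Instances

Given vertex-disjoint three-vertex paths $a\,v\,b$ in $G$, define a binary Markov network on them. Each path edge has potential $\sqrt3$ if its ends agree and $1$ otherwise. There are no other interactions. The values at $a$ and $b$ are private evidence, and the posterior probability that $v$ equals $1$ is $1/4$, $1/2$ or $3/4$ according as their sum is $0$, $1$ or $2$.

We pose $M$ queries, so $a$ and $b$ hold strings $\alpha,\beta\in\{0,1\}^M$. In the *belief propagation task*, $v$ outputs its $M$ posteriors. In the *Gibbs sampling task*, it outputs one independent sample from each. There are no other outputs. Both tasks are local algorithms of load $O(M)$.

**Lemma 8** *There are absolute constants $\gamma,\varepsilon_0>0$ with the following property. Run a $(t,\varepsilon_0)$-private protocol for either task on uniform independent inputs. If $a\,v\,b$ is one of the paths, and a coalition $C$ contains $v$ but neither $a$ nor $b$, then $I(\alpha;\beta\mid\mathrm{view}(C))\ge\gamma M$.*

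*Proof.* Let $Y$ be the output of $v$, and consider first a single ideal query. For belief propagation, $Y$ is equivalent to $\alpha+\beta$, so $I(\alpha;\beta\mid Y)=1/2$. For sampling, given $Y=1$ the pairs $00,01,10,11$ have probabilities $\frac18,\frac14,\frac14,\frac38$, which is not a product law. So for some absolute $\gamma>0$, both tasks with $M$ queries have $I(\alpha;\beta\mid Y)\ge2\gamma M$.

The simulated view $S$ is computed from $Y$ and from data independent of $(\alpha,\beta,Y)$. Hence $I(\alpha;\beta\mid S,Y)\ge2\gamma M$.

The real law of $(\alpha,\beta,\mathrm{view}(C),Y)$ is within $\varepsilon_0$ of the law of $(\alpha,\beta,S,Y)$. Conditional mutual information is a difference of two conditional entropies of $\alpha$, so its values under these laws differ by at most $4\varepsilon_0M+4h_2(\varepsilon_0)$. This is at most $\gamma M$ for a small absolute $\varepsilon_0$. Finally, the real output $Y$ is a function of $\mathrm{view}(C)$, so it can be dropped from the conditioning. ∎

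**Theorem 4** *Let $G$ be $(t+1)$-connected with maximum degree $\Delta$. There is a Markov network on a subgraph of $G$ such that, for every $M\ge1$, every $(t,\varepsilon_0)$-private protocol for its belief propagation task or its Gibbs sampling task has traffic at least*
$$\frac{\gamma\,\sigma_t(G)\,M}{6\,t\,\Delta}.$$

*Proof.* Suppose first that $\sigma=1$. Take any path $a\,v\,b$, let $F$ be the edges at $b$, and put $U_1=\{b\}$ and $C_1=\{v\}$. By Lemmas 7 and 8, these at most $\Delta$ edges carry at least $\gamma M$ bits.

Now let $\sigma\ge2$, and take a tube $X_0,B_1,\dots,B_\sigma,X_\sigma$. Let $F$ be the at most $t\Delta$ edges touching $X_\sigma$. For each odd $i<\sigma$, put $G_i=G[B_i\cup X_i\cup B_{i+1}]$. Choose an inclusion-minimal $C_i\subseteq X_i$ that separates $B_i$ from $B_{i+1}$ in $G_i$. Let $U_i$ consist of
$$B_{i+1}\cup X_{i+1}\cup\dots\cup B_\sigma$$
together with the vertices of $X_i$ reachable from $B_{i+1}$ in $G_i-C_i$.

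Every outside neighbor of $U_i$ in $G$ is in $C_i\cup X_\sigma$, so every outside neighbor in $G-F$ is in $C_i$. The set $C_i$ is nonempty, as otherwise $X_\sigma$ would separate $U_i$ from $B_i$ in $G$.

Pick $v_i\in C_i$. By minimality, some path from $B_i$ to $B_{i+1}$ in $G_i$ meets $C_i$ only at $v_i$. Let $a_i$ and $b_i$ be the vertices just before and just after $v_i$ on this path. Then $a_i\notin U_i\cup C_i$ and $b_i\in U_i$.

For odd $i$ the graphs $G_i$ are disjoint, so the paths $a_iv_ib_i$ are disjoint. Build the Markov network on them. The sets $U_1,U_3,\dots$ are nested, and $b_i$ belongs to no later set than $U_i$. Apply Lemma 7 to this sequence. By data processing and Lemma 8, each of the $\lfloor\sigma/2\rfloor\ge\sigma/3$ summands is at least $\gamma M$. So $F$ carries at least $\gamma\sigma M/3$ bits, and one of its edges carries at least a $1/(t\Delta)$ fraction of them. ∎

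We close with two consequences and the questions that remain. Define the *price of privacy* of $G$ at load $w$ as the least traffic sufficient to make every local algorithm of load at most $w$ perfectly $t$-private, divided by $w$.

**Every Network of Bounded Degree:** Fix $t$ and $\Delta$, let $G$ be as in Theorem 2, and let $w\ge c\log n$ for a suitable absolute constant $c$. By Theorems 2 and 4, the price lies between $\Omega(\sigma_t(G))$ and $O(\sigma_t(G)^{t^2})$. For $t=1$ it is $\Theta(\sigma_1(G))$. For every $t$, it is bounded on a family of such networks if and only if their $t$-tubes have bounded length.

**The Connectivity Threshold:** By Theorem 3, the price is $\mathrm{poly}(t)$ on every $(2t+1)$-connected network once $w\ge n\log^2n$. In contrast, place $n\ge3t$ vertices on a circle and join each to the $t$ nearest on either side. This graph is $2t$-regular and $2t$-connected, so privacy is feasible. Consecutive blocks of $t$ vertices form a $t$-tube of length $\Omega(n/t)$. By Theorem 4 the price is $\Omega(n/t^3)$, however large $w$ is. So $2t+1$ is exactly the connectivity that guarantees an amortized price independent of the network size.

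**What Remains Open:** For $t\ge2$ our bounds on general bounded-degree networks agree only up to a polynomial. We also do not know whether the additive term in Theorem 3 can be made polylogarithmic, or whether similar traffic is achievable when the topology is unknown or parties deviate from the protocol.

## Footnotes

¹ A closing remark in [17] asserts that the Gibbs protocol also withstands coalitions. As it is described there, a vertex and its distinguished neighbor jointly hold all of that vertex's intermediate values, so we do not rely on the remark.

² If $R=V$, no pad uses the key and the run is omitted.
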